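# The Depletion Strips of an Eigenvalue Number Fluctuation in a Random Matrix Spectrum

Claude

*Autonomous unpublished manuscript*

*We find the level statistics at the ends of an interval of the $\mathrm{Sine}_\beta$ spectrum which holds $s$ eigenvalues on average and is conditioned to hold exactly $n$. Here $\beta>0$ is fixed, $s\to\infty$, and $n/s$ stays bounded away from $0$ and $\infty$. If $(n-s)/\ln s$ has a finite limit, each end converges to a Hua–Pickrell process. If $|n-s|/\ln s\to\infty$, an empty strip opens at each end, between a hard edge and a soft edge, and its width has Tracy–Widom fluctuations.*

The eigenvalues of a large random matrix behave as a gas of charges with logarithmic repulsion. In the bulk of the spectrum, rescaled to unit density, this gas converges to the point process $\mathrm{Sine}_\beta$ [1,2]. The values $\beta=1,2,4$ describe the three classical ensembles. Below, $\beta>0$ is arbitrary and fixed.

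The interval $(-t,t)$ contains $s=2t$ eigenvalues on average. Fogler and Shklovskii [3], and independently Dyson [4], estimated the probability $E_\beta(n,s)$ that it contains exactly $n$ by treating the gas as a fluid. The optimal fluid density is that of an electron gas under a split gate [3]:

$$\rho(x)=\operatorname{Re}\sqrt{\frac{x^2-b^2}{x^2-t^2}},\qquad \int_{-t}^{t}\rho\,dx=n. \tag{1}$$

The second equation fixes $b>0$. The density vanishes on two *depletion strips*, between $\pm t$ and $\pm b$, of width $\ell=|b-t|$. Put $\delta n=n-s$. For $n/s$ in a compact subset of $(0,\infty)$ one has $b\asymp t$, and the expansion of the elliptic integral in Eq. (1), given in Ref. [3], yields

$$|\delta n|\asymp \ell\ln(2+s/\ell). \tag{2}$$

Thus $\ell\to\infty$ exactly when $|\delta n|/\ln s\to\infty$.

Later work has mostly concerned the probability itself. Holcomb and Valkó [5] proved its large deviation asymptotics for all $\beta$. Precise generating function asymptotics, which govern the range $\delta n=O(\ln s)$, were obtained in Refs. [6,7]. For $\beta=2$ the generating function has been analyzed far beyond that range by Riemann–Hilbert methods [8]. Less is known about the spectrum which realizes a fluctuation. For $\delta n=O(\ln s)$, Nikeghbali [7] found the limit of the conditional two-point density exactly at the two endpoints. Soft edge universality is known for gases with several cuts in a fixed smooth potential [9]. That setting has no walls and no strips which are narrow compared with the cuts.

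In this paper we ask whether the depletion strips are present in the discrete spectrum, and what their boundaries look like. Let $\mathbb P_n$ be the law of $\mathrm{Sine}_\beta$ conditioned to have $n$ points in $(-t,t)$. The answer has two regimes.

To describe the first, let $Z$ be a complex Brownian motion with standard real and imaginary parts, and let $f(\tau)=(\beta/4)e^{-\beta\tau/4}$. For real $x$ and $v$ solve

$$d\alpha_x=2\pi xf\,d\tau+\operatorname{Re}\big[(e^{-i\alpha_x}-1)(dZ-v\,d\tau)\big],\qquad \alpha_x(0)=0. \tag{3}$$

Then $h(x)=\alpha_x(\infty)/2\pi$ is the counting function, measured from the origin, of a point process $\mathcal H_v$. The process $\mathcal H_0$ is $\mathrm{Sine}_\beta$ [1]. For $v\neq0$ it is the Hua–Pickrell process with a purely imaginary parameter [10].

**Theorem 1.** *Let $s\to\infty$ and $\delta n/\ln s\to a\in\mathbb R$. Under $\mathbb P_n$ the spectra seen from the two endpoints, with the positive direction pointing into the interval, converge in law to two independent copies of $\mathcal H_v$, where $v=\pi\beta a/4$.*

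For the second regime we need the two edges of the Laguerre gas. Its $M$ points $0<\lambda_1<\dots<\lambda_M$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i e^{-\beta\lambda_i/2}$. As $M\to\infty$, in the sense of finite-dimensional distributions [11,12],

$$\big((16M)^{-1/3}(4M-\lambda_{M+1-j})\big)_j\Rightarrow(A_j)_j,\qquad (M\lambda_j)_j\Rightarrow(B_j)_j. \tag{4}$$

Here $(A_j)$ is the spectrum of the stochastic Airy operator, so that $-A_1$ has the Tracy–Widom law $TW_\beta$. The sequence $(B_j)$ is the hard edge process with parameter $2/\beta-1$.

At either endpoint of our interval, let $d_1<d_2<\cdots$ be the distances from the endpoint to the eigenvalues on the side of the adjacent strip. Let $d_1'<d_2'<\cdots$ be the distances to those on the other side. Put

$$\sigma=\Big(\frac{2\pi^2b}{|t^2-b^2|}\Big)^{1/3},\qquad \sigma'=\frac{\pi^2|t^2-b^2|}{2t}. \tag{5}$$

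**Theorem 2.** *Let $s\to\infty$ and $|\delta n|/\ln s\to\infty$, with $n/s$ in a compact subset of $(0,\infty)$. Under $\mathbb P_n$, in the sense of finite-dimensional distributions,*

$$\big(\sigma(d_j-\ell)\big)_j\Rightarrow(A_j)_j,\qquad (\sigma'd_j')_j\Rightarrow(B_j)_j. \tag{6}$$

*The four sequences, two at each endpoint, are asymptotically independent.*

In particular $\sigma(\ell-d_1)\Rightarrow TW_\beta$, however slowly $|\delta n|/\ln s$ diverges. For $\ln s\ll|\delta n|\ll s$, the width of the strip and the scale of its fluctuations are

$$\ell\sim\frac{|\delta n|}{\ln(s/|\delta n|)},\qquad \sigma^{-1}\sim(\ell/\pi^2)^{1/3}. \tag{7}$$

On the way we show that Eq. (1) describes the conditioned spectrum with logarithmic accuracy. Write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P_n)$.

**Theorem 3.** *Assume the hypotheses of Theorem 2 and fix $p\ge1$. For all large $s$ and all $|x|\le s+\ell$, the number $\mathcal N(x)$ of eigenvalues between $t$ and $x$ satisfies*

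$$\Big\|\,\mathcal N(x)-\Big|\int_t^x\rho\,\Big|\,\Big\|_p\le C\ln(\ell+|x-t|). \tag{8}$$

In the proofs of Theorems 2 and 3, the positive constants $C,c$ depend only on $\beta$, $p$ and the compact set.

We prove the theorems in the reverse order. Estimating high moments by the loop equation is the method of Bourgade, Mody and Pain [13]. Here that equation leaves one constant undetermined, and we recover it from $n$. Freezing all but a few particles near an edge is an idea of Bourgade, Erdős and Yau [14]. We compare the frozen systems by monotonicity. Besides Eqs. (3) and (4), we use the following known facts.

(i) The circular ensemble consists of $N$ points on $\mathbb R/N\mathbb Z$ with density proportional to $\prod_{i<j}|\sin(\pi(x_i-x_j)/N)|^\beta$. Its periodic extension converges to $\mathrm{Sine}_\beta$ [2]. The number of its points in an interval of length $x$ has variance at most $C\ln(2+x)$, uniformly in $N$ [15]. The number of $\mathrm{Sine}_\beta$ points in a bounded interval has all exponential moments [5].

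(ii) Define the field $m(z)=\lim_{A\to\infty}\sum_{|x|\le A}(z-x)^{-1}$, where the sum is over eigenvalues. Condition $\mathrm{Sine}_\beta$ on the points outside a bounded interval and on the number inside. The points inside then have density proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_i\exp(\beta\int^{x_i}m_{\rm out})$, where $m_{\rm out}$ is the field of the outside points [16]. In particular $E_\beta(n,s)>0$.

(iii) Suppose that two probability densities on $\mathbb R^K$ satisfy

$$P(x\wedge y)\,P'(x\vee y)\ge P(x)\,P'(y)\qquad\text{for all }x,y, \tag{9}$$

with coordinatewise minimum and maximum. Then $P'$ stochastically dominates $P$ [17]. Inequality (9) is preserved under products. It holds with $P=P'$ for any log-concave function of a difference $x_j-x_i$, and hence for the interaction of an ordered log-gas.

We start with the loop equation. For nonreal $z$ put $\eta=|\operatorname{Im}z|$ and

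$$\mu=\frac{i}{\pi}m,\qquad R=z^2-t^2,\qquad Q=R\,(\mu^2-1),\qquad r=\frac{|R|}{\eta}. \tag{10}$$

Note that $Q(\bar z)=\overline{Q(z)}$, and that $\operatorname{Re}\mu>0$ in the upper half-plane. For the fluid (1), the function corresponding to $\mu$ in that half-plane is $\mu_0=\sqrt{1+q_0/R}$, with $q_0=t^2-b^2$. So for the fluid $Q$ is constant. We claim that for even $p$ and all nonreal $z,w$,

$$\|Q(z)-Q(w)\|_p^2\le C\,[r(z)+r(w)]\,\big[r(z)\|\mu(z)\|_p^2+r(w)\|\mu(w)\|_p^2\big]. \tag{11}$$

Consider first the circular ensemble conditioned to have $n$ points in $(-t,t)$. Its field is $m(z)=\sum_j\kappa(z-x_j)$, where $\kappa(u)=(\pi/N)\cot(\pi u/N)$. The flow of a smooth periodic vector field $\phi$ which vanishes at $\pm t$ preserves the conditioning. Differentiating this change of variables gives, for smooth $F$,

$$\mathbb E[\mathcal A_\phi F+\partial_\phi F]=0,\qquad \mathcal A_\phi=\sum_i\phi'(x_i)+\beta\sum_{i<j}[\phi(x_i)-\phi(x_j)]\,\kappa(x_i-x_j), \tag{12}$$

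where $\partial_\phi=\sum_i\phi(x_i)\partial_{x_i}$. By linearity $\phi$ may be complex. A constant $\phi$ gives $\mathcal A_\phi=0$. For $\phi=\kappa(z-\cdot)$, the addition formula for the cotangent gives

$$\mathcal A_\phi=\frac\beta2\,[m(z)^2+\pi^2]+\Big(\frac\beta2-1\Big)m'(z). \tag{13}$$

At finite $N$ replace $R(z)$ by $(N/\pi)^2\sin(\pi(z-t)/N)\sin(\pi(z+t)/N)$. Then $R(z)[\kappa(z-t)-\kappa(z+t)]$ does not depend on $z$. Consequently
$$\phi(x)=R(z)\kappa(z-x)-R(w)\kappa(w-x)-\text{const}$$
vanishes at both $\pm t$ for a suitable constant. For large $N$ we have $\sup|\phi|\le3[r(z)+r(w)]$.

Put $D=Q(z)-Q(w)$ and
$$S^2=[r(z)+r(w)]\,[r(z)|\mu(z)|^2+r(w)|\mu(w)|^2].$$
Summing over the periodic configuration, we have $\sum_x|z-x|^{-2}=|\operatorname{Im}m|/\eta$. Hence $|m'|\le|m|/\eta$ and $|\partial_\phi m|\le\sup|\phi|\,|m|/\eta$. It follows that $|\mathcal A_\phi+\beta\pi^2D/2|\le CS$ and $|\partial_\phi D|\le CS^2$. With $F=\bar D|D|^{p-2}$, Eq. (12) gives
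$$\mathbb E|D|^p\le C\,\mathbb E\big[S|D|^{p-1}+S^2|D|^{p-2}\big].$$
By Hölder's inequality $\|D\|_p\le C\|S\|_p$, which implies Eq. (11) at finite $N$.

Now let $N\to\infty$ with $n,s,z,w$ fixed. Without conditioning, the same argument applies to $\phi=\kappa(z-\cdot)$ and gives $\|\mu^2-1\|_p\le C\|\mu\|_p/\eta$. So all moments of $\mu(z)$ are bounded in $N$. This remains true after conditioning, since the probability of the conditioning event tends to $E_\beta(n,s)>0$. By (i) and summation by parts, the contribution of $|x|>A$ to $m$ tends to zero in $L^2$ as $A\to\infty$, uniformly in $N$. The fields therefore converge in law jointly with the configuration, and their moments converge. This proves Eq. (11).

We also need to pass from the field to the number of points. Let $\Gamma$ be the upper semicircle from $x$ to $x'>x$, with radius at least $\eta_0$. Let $z_1,z_2$ be its points of height $\eta_0$, and $\Gamma'$ the arc between them. Then

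$$\Big|\#(x,x')-\operatorname{Re}\int_{\Gamma'}\mu\,dz\Big|\le C\eta_0\big(|\mu(z_1)|+|\mu(z_2)|\big). \tag{14}$$

Indeed, the real part of the integral over all of $\Gamma$ is exactly $\#(x,x')$. On the piece from $x$ to $z_1$, an eigenvalue $y$ contributes
$$\pi^{-1}\arg(1-\zeta)=-\pi^{-1}\operatorname{Im}\zeta+O(|\zeta|^2),\qquad \zeta=\frac{z_1-x}{z_1-y}.$$
Summing over $y$, we have $\sum\zeta=(z_1-x)m(z_1)$ and $\sum|\zeta|^2\le2\eta_0|m(z_1)|$. The other end is treated in the same way. Eq. (14) also holds for $\mu_0$, with $\int_x^{x'}\rho$ in place of $\#(x,x')$.

Let $\Omega$ be the upper half-plane without the two open half-disks whose diameters are the strips. The argument of $\mu_0^2$ is the difference of the angles subtended at $z$ by the two strips. In $\Omega$ each angle is at most $\pi/2$. Since $\operatorname{Re}\mu>0$, we obtain

$$|\arg\mu_0|\le\pi/4,\qquad |\mu+\mu_0|\ge c\,(|\mu|+|\mu_0|)\qquad\text{in }\Omega. \tag{15}$$

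A semicircle lies in $\Omega$ if neither of its ends is interior to a strip.

We can now identify the constant value of $Q$. Assume the hypotheses of Theorem 2, so that $\ell\to\infty$. Put
$$L=\ln(2+s/\ell),\qquad \Lambda=\frac{\ln s}{L},\qquad\text{so that}\qquad c\le\Lambda\le1+\frac{\ln\ell}{L}.$$
Take for $\Gamma$ the semicircle $z=te^{i\varphi}$, and $\eta_0=1/\ell$. On it, for every real $q$,

$$r=2t,\qquad \frac{dz}{R}=\frac{d\varphi}{2t\sin\varphi},\qquad 1+\frac qR=1-\frac{q}{2t^2}(1+i\cot\varphi). \tag{16}$$

In particular $|\mu_0|^2\asymp1+\ell/\eta$. This contour is chosen because $dz/R$ is real on it.

Fix $w\in\Gamma$ of height $\ell_1=\min(\ell,t/4)\asymp\ell$, and define
$$q=\operatorname{Re}Q(w),\qquad u=|q-q_0|/t,\qquad Y^2=1+\|u\|_{p/2}/\ell<\infty.$$
Apply Eq. (11) to the pairs $(z,w)$ and $(z,\bar w)$, and use $\mu^2=\mu_0^2+(Q-q_0)/R$. For $z\in\Gamma'$ this gives
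$$\|Q(z)-q\|_p\le Ct\big(\|\mu(z)\|_p+\|\mu(w)\|_p\big),\qquad \|\mu(z)\|_p^2\le CY^2|\mu_0(z)|^2+\frac{\|Q(z)-q\|_p}{2t\eta}.$$
At $z=w$ these inequalities imply $\|\mu(w)\|_p\le CY$. Since $1/\eta\le C|\mu_0|$ on $\Gamma'$, they then imply

$$\|\mu(z)\|_p+t^{-1}\|Q(z)-q\|_p\le CY|\mu_0(z)|,\qquad z\in\Gamma'. \tag{17}$$

Both the spectrum and the fluid have mass $n$ in $(-t,t)$. Eqs. (14), (16) and (17) therefore yield

$$\Big\|\int_{\Gamma'}\operatorname{Re}\big[R(\mu-\mu_0)\big]\frac{d\varphi}{\sin\varphi}\Big\|_p\le CtY. \tag{18}$$

Let $\epsilon$ be the sign of $q-q_0$. We have $R(\mu-\mu_0)=(Q-q_0)/(\mu+\mu_0)$, and $1/(\mu+\mu_0)$ has positive real part. By Eq. (15), on all of $\Gamma'$,
$$\epsilon\operatorname{Re}\big[R(\mu-\mu_0)\big]\ge-C|Q-q|/|\mu_0|.$$
On the part $\ell_1\le\eta\le t/2$ there is a stronger bound. There $|\cot\varphi|\ge\sqrt3$, so by Eq. (16) the root $\mu_q=\sqrt{1+q/R}$ satisfies $|\arg\mu_q|\le\pi/3$ and $c\le|\mu_q|^2\le C(1+u/\ell)$. Also $|\mu_0|\asymp1$ there. From
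$$R(\mu-\mu_0)=\frac{q-q_0}{\mu_q+\mu_0}+\frac{Q-q}{\mu+\mu_q}$$
we get
$$\epsilon\operatorname{Re}\big[R(\mu-\mu_0)\big]\ge c\,tW-C|Q-q|,\qquad W=\frac{u}{\sqrt{1+u/\ell}}.$$

The measure $d\varphi/\sin\varphi$ gives mass at least $cL$ to this part, and at most $C\ln s$ to $\Gamma'$. Hence Eqs. (17) and (18) imply $\|W\|_p\le CY\Lambda$. Since $u\le W+W^2/\ell$, we find
$$Y^2\le1+CY\Lambda/\ell+C(Y\Lambda/\ell)^2.$$
But $\Lambda/\ell\to0$, so eventually $Y\le2$, and then $\|u\|_{p/2}\le C\Lambda$. As $p$ is an arbitrary even number, we have shown

$$\|Q(w)-q_0\|_p\le Ct\Lambda,\qquad \|\mu(w)\|_p\le C. \tag{19}$$

Now take any $z\in\Omega$. We have $r(z)\ge t$ and $r(z)|\mu_0(z)|^2=|z^2-b^2|/\eta\ge b$. Eqs. (11) and (19) give, at the point $z$,
$$\|\mu^2-\mu_0^2\|_p\le C\,\frac{\|\mu\|_p+|\mu_0|}{\eta}+\frac{Ct\Lambda}{|R|}.$$
Put $\Delta=\|\mu-\mu_0\|_p$. By Eq. (15) the left side is at least $c\Delta(\Delta+|\mu_0|)$. Moreover
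$$|R\mu_0|^2=|z^2-t^2|\,|z^2-b^2|\ge ct^2\eta(\eta+\ell).$$
Dividing by $\Delta+|\mu_0|$, we arrive at the local law

$$\|\mu(z)-\mu_0(z)\|_p\le\frac C\eta+\frac{C\Lambda}{\sqrt{\eta(\eta+\ell)}}\le\frac{C\ln\ell}{\eta},\qquad z\in\Omega. \tag{20}$$

Suppose that $x$ is not interior to a strip and that $|x-t|\ge2/\ell$. Apply Eq. (14) to $\mu$ and $\mu_0$ on the semicircle joining $t$ and $x$, with $\eta_0=1/\ell$. The end terms are $O(\ln\ell)$ in $L^p$, because $|\mu_0|^2\le1+C\ell/\eta$. Integrating Eq. (20) along the arc gives at most
$$C\ln(\ell|x-t|)+C\Lambda\ln(2+|x-t|/\ell).$$
For $|x|\le s+\ell$ the last logarithm is at most $CL$, and the bound on $\Lambda$ gives Eq. (8). The remaining $x$ follow by monotonicity of $\mathcal N$ on each side of $t$, since the strips have fluid mass zero and $(t-2/\ell,t+2/\ell)$ has bounded fluid mass. This proves Theorem 3.

The Laguerre gas obeys similar estimates, with no constant to identify. Its total field is $m(z)=\sum_j(z-\lambda_j)^{-1}-\tfrac12$. Use $\phi(x)=x/(z-x)$, which vanishes at $0$ and is bounded by $|z|/\eta$. With the external potential included, the integration by parts (12) holds with
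$$\mathcal A_\phi=\tfrac\beta2\,(zm^2-z/4+M)+(\tfrac\beta2-1)\,zm'.$$
The proof of Eq. (11) now gives $\|\mu^2-\mu_0^2\|_p\le C\|\mu\|_p/\eta$, where $\mu_0^2=(4M-z)/(4\pi^2z)$. Eq. (15) holds in the half-disk with diameter $[0,4M]$, so $\|\mu-\mu_0\|_p\le C/\eta$ there. The constant $-\tfrac12$ does not affect Eq. (14). Applying it with $\eta_0=1/M$, we find that on $[0,4M]$ the counting function differs from its fluid value by $O(\ln M)$ in every $L^p$.

We turn to Theorem 2 and treat the two kinds of edge together. Set
$$K=\lfloor\ell^{1/100}\rfloor,\qquad H=K^5,\qquad J=K^{30},\qquad z_*=(1+i)H.$$
Pass to the local coordinate of an edge, in which the points are $y_j=\sigma(d_j-\ell)$ in the soft case and $y_j=\sigma'd_j'$ in the hard case. From now on $m$ denotes the total field in this coordinate. The model densities on $y>0$ and their fields are
$$\rho_*=\frac{\sqrt y}{\pi},\quad m_*=\sqrt{-z}\quad\text{(soft)},\qquad\qquad \rho_*=\frac1{\pi\sqrt y},\quad m_*=-\frac1{\sqrt{-z}}\quad\text{(hard)}.$$
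Define $\gamma_j$ by $\int_0^{\gamma_j}\rho_*=j$.

By the choice (5), the fluid density and field agree with $\rho_*$ and $m_*$ up to a relative error $O(|z|\ell^{-2/3})$ in the soft case and $O(|z|\ell^{-2})$ in the hard case. These errors are negligible in the following bounds, which hold with probability tending to one:

$$\Big|\#\{j:y_j\le y\}-\int_0^y\rho_*\Big|\le K^{1/4}\quad(0\le y\le2\gamma_J),\qquad |m(z_*)-m_*(z_*)|\le\frac{K^{1/4}}{H}. \tag{21}$$

The first follows from Theorem 3 with $p=200$, a union bound over $O(J)$ quantiles, and monotonicity. The second follows from Eq. (20). Both also hold at either edge of the Laguerre gas with $M=\lfloor\ell\rfloor$, in the coordinates of Eq. (4).

We need one more condition: all points on the other side of the endpoint are at distance at least $H$ from the local origin. At our soft edge this is automatic, since the endpoint is at $-\sigma\ell\asymp-\ell^{2/3}$. At our hard edge it holds with probability tending to one once the soft case is proved, because then $d_1/\ell\to1$. The Laguerre gas has no such points.

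Let $g(z)=m(z)-\sum_{j\le J}(z-y_j)^{-1}$ be the field of the distant charges, and let $g_*(z)=m_*(z)-\int_0^{\gamma_J}\rho_*(y)(z-y)^{-1}dy$. By Eq. (21), the counting functions of the two subtracted measures differ by at most $K^{1/4}$ on the whole line. Integration by parts gives $g(z_*)=g_*(z_*)+O(K^{1/4}/H)$. For $|z|\le2H$,
$$g_*'(z)=-\int_{\gamma_J}^\infty\frac{\rho_*(y)\,dy}{(z-y)^2}=O(J^{-1/3}).$$
Therefore $g(z_*)=g_0+O(K^{-19/4})$, where $g_0=2\sqrt{\gamma_J}/\pi$ in the soft case and $g_0=0$ in the hard case.

Every pole $x$ of $g$ has $|x|\ge H$. So for real $|y|\le K^3$,
$$|g(y)-g(z_*)|\le C\sum_x\frac{H}{|z_*-x|^2}=C|\operatorname{Im}g(z_*)|.$$
Since $g_0$ is real, we conclude that

$$g(y)=g_0+O(K^{-19/4}),\qquad |y|\le K^3. \tag{22}$$

Eq. (21) also gives, uniformly for $K<j\le J$,

$$y_j-\gamma_j=O(K^{-1/12})\quad\text{(soft)},\qquad y_j/\gamma_j=1+O(K^{-3/4})\quad\text{(hard)}. \tag{23}$$

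Freeze all points except $y_1,\dots,y_K$. Properties (22) and (23) concern only the frozen points and hold with probability tending to one, so assume them. In the soft case, condition temporarily also on $y_1>y_-:=-K$. In the hard case put $y_-=0$. By (ii) and Eq. (22), the conditional density on $y_-<y_1<\dots<y_K<y_{K+1}$ is, up to a uniform factor $1+O(K^{-3/4})$, proportional to

$$\prod_{i<j\le K}(y_j-y_i)^\beta\ \prod_{i\le K}\Big[e^{g_0y_i}\prod_{j=K+1}^{J}(y_j-y_i)\Big]^\beta. \tag{24}$$

Let $\nu_K$ be the law (24) with the frozen points placed exactly at $\gamma_j$. By (iii), the law (24) increases stochastically when $y_-$ or any frozen point moves to the right. It is covariant under translations in the soft case and under dilations in the hard case. By Eq. (23), it therefore lies stochastically between two translates of $\nu_K$ by $\pm o(1)$, or between two dilates of $\nu_K$ by $1\pm o(1)$.

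The law $\nu_K$ is the same for our spectrum and for the Laguerre gas. For the latter, the event $y_1>-K$ has probability tending to one, and the limits are given by Eq. (4). Hence, for each fixed $k$, the first $k$ coordinates of $\nu_K$ converge to $(A_j)_{j\le k}$ or $(B_j)_{j\le k}$. The same then holds for our spectrum under the conditional law, uniformly over frozen configurations which satisfy (22) and (23).

It remains to remove the temporary condition $y_1>-K$. Without it, the conditional density of $y_1,\dots,y_K$ is log-concave, because the field of the frozen points decreases on the allowed interval. By Prékopa's theorem on marginals [18], the conditional probability $\Pi(x)$ of $\{x<y_1\le x+1\}$ is log-concave in $x$. The convergence just proved gives fixed $x_1<x_2$ with $\Pi(x_1)\le\Pi(x_2)/2$ for large $K$, since this ratio is unaffected by the temporary condition. Thus $\Pi(x)\le2^{-(x_1-x)/(x_2-x_1)}$ for $x\le x_1$, and the conditional probability of $y_1\le-K$ tends to zero.

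We have shown that, at each of the four edges, the conditional law given all the frozen points converges in probability to a deterministic limit. The frozen points include the groups at the other three edges. Conditioning successively gives their asymptotic independence, and Theorem 2 is proved.

Finally we prove Theorem 1. Move the interval to $(0,s)$, and let $\mathbb P$ be the law of the solution of Eq. (3) with $v=0$. Instead of fixing the charge, we first fix the gate voltage. That is, for a real $v$, we consider the tilted law $\mathbb P^v$ proportional to $e^{2\pi vh(s)}\,\mathbb P$. We claim that under $\mathbb P^v$, as $s\to\infty$,

$$\frac{h(s)-s}{\ln s}\to\frac{4v}{\pi\beta}\ \text{ in probability},\qquad h\Rightarrow\mathcal H_v. \tag{25}$$

The second limit refers to the values of $h$ at finitely many fixed points.

Define
$$\tilde Z_\tau=\int_0^\tau e^{-i\alpha_s}dZ,\qquad X_\tau=\operatorname{Re}(\tilde Z_\tau-Z_\tau),\qquad I_\tau=\int_0^\tau e^{i\alpha_s}d\tau',\qquad \tau_s=\frac4\beta\ln s.$$
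Then $X_\infty=2\pi(h(s)-s)$ and $\langle X\rangle_\tau=2\tau-2\operatorname{Re}I_\tau$. Let $\mathbb P'$ have density $\exp(vX_{\tau_s}-v^2\langle X\rangle_{\tau_s}/2)$ with respect to $\mathbb P$. Under $\mathbb P'$ the process $Z$ has the bounded drift $v(e^{i\alpha_s}-1)$ up to time $\tau_s$, and none afterwards.

Apply Itô's formula to $e^{i\alpha_s}/(2\pi sf)$, and note that $1/(sf)\asymp e^{\beta(\tau-\tau_s)/4}$. Under either $\mathbb P$ or $\mathbb P'$, it expresses $I_\tau$ as the sum of a term bounded by $Ce^{\beta(\tau-\tau_s)/4}$ and a martingale with bracket at most $Ce^{\beta(\tau-\tau_s)/2}$. Hence $I_\tau\to0$ in probability for fixed $\tau$, and $I^*=\sup_{\tau\le\tau_s}|I_\tau|$ has Gaussian tails uniformly in $s$.

After time $\tau_s$, the process $\alpha_s$ obeys the equation for $\alpha_1$. Compare it with the solutions started from the neighboring multiples of $2\pi$. By (i), every exponential moment of $|X_\infty-X_{\tau_s}|$ is bounded uniformly in $s$. Now
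$$d\mathbb P^v/d\mathbb P'\ \propto\ \exp\big[v(X_\infty-X_{\tau_s})-v^2\operatorname{Re}I_{\tau_s}\big],$$
so this density is bounded in $L^2(\mathbb P')$. Events of small $\mathbb P'$ probability thus have small $\mathbb P^v$ probability. Under $\mathbb P'$ we have $X_\infty=2v\tau_s+O(\sqrt{\tau_s})$ in probability. This proves the first part of Eq. (25).

Next consider a bounded time interval $[0,T]$. Under $\mathbb P$ the pair $(Z,\tilde Z)$ converges to two independent Brownian motions, since their covariations are components of $I_\tau$. By the Markov property, the density of $\mathbb P^v$ with respect to $\mathbb P$ up to time $T$ has the form $e^{vX_T}\psi_{s,T}(X_T)$. Here $\psi_{s,T}$ is $2\pi$-periodic, and $e^{vy}\psi_{s,T}(y)$ is monotone by the comparison principle. Consequently
$$\sup\psi_{s,T}\le e^{2\pi|v|}\inf\psi_{s,T}\le e^{2\pi|v|}.$$

By Helly's theorem, any sequence of $s$ has a subsequence along which these functions converge, for every integer $T$, to functions $\psi_T$. The variables $e^{vX_T}$ are uniformly integrable, and the limit of $X_T$ has a density. Hence the limit of $(Z,\tilde Z)$ under $\mathbb P^v$ has density $e^{v^2T}\psi_T(X_T)$ on $[0,T]$ with respect to independent Brownian motions with drifts $-v$ and $v$.

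These densities form a martingale of mean one, bounded by $e^{2\pi|v|}$. They depend only on $X_T$ modulo $2\pi$, which is a Brownian motion with drift on a circle and converges in total variation to the uniform law. So the martingale is identically one. Therefore $Z$ converges on $[0,T]$ to a Brownian motion with drift $-v$. Its densities are bounded in $L^2$ of Wiener measure, so the convergence holds for all Borel events. In particular, for finitely many fixed $x$, the variables $\alpha_x(T)$ converge jointly to the solution of Eq. (3) with parameter $v$.

We must show that late times do not change $h(x)$. Let $2\pi k$ be the multiple of $2\pi$ nearest to $\alpha_x(T)$, and put $\delta_\tau=\alpha_x(\tau)-2\pi k$. Under $\mathbb P'$,
$$d\delta=2\pi xf\,d\tau+\delta\,\big[d\mathcal M+\big(v\,1_{\tau\le\tau_s}\sin\alpha_s+O(\delta)\big)d\tau\big].$$
Here $\mathcal M$ is a martingale with $\mathcal M_T=0$ and $d\langle\mathcal M\rangle=(1+O(\delta^2))\,d\tau\le d\tau$. Put $\varepsilon=\min(1,\beta)/16$ and
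$$U=|v|I^*+\sup_{\tau\ge T}\big[|\mathcal M_\tau|-\varepsilon(\tau-T)\big].$$
The variables $U$ are tight, uniformly in $s$ and $T$, under $\mathbb P'$ and hence under $\mathbb P^v$.

Solve the equation for $\delta$ as a linear equation. As long as $|\delta|\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(v)<1$ is small, its propagator from $\tau'$ to $\tau$ is at most
$$\exp\big[\mathcal M_\tau-\mathcal M_{\tau'}-\tfrac14(\tau-\tau')+2|v|I^*\big]\le e^{2U+2\varepsilon(\tau'-T)}.$$
Up to the exit time from $[-\varepsilon_0,\varepsilon_0]$, therefore,

$$|\delta_\tau|\le e^{2U}\big(|\delta_T|+4\pi|x|e^{-\beta T/4}\big). \tag{26}$$

If the right side is less than $\varepsilon_0$, there is no exit and $h(x)=k$.

Eq. (26), without the term $I^*$, also holds for Eq. (3) with parameter $v$, locally uniformly in $v$, and with $T$ a stopping time. That diffusion has bounded drift and is nondegenerate off $2\pi\mathbb Z$. So it comes arbitrarily close to $2\pi\mathbb Z$ at arbitrarily late times, and Eq. (26) shows that it converges to a point of $2\pi\mathbb Z$.

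Thus $\delta_T\to0$ in $\mathbb P^v$ probability when first $s\to\infty$ and then $T\to\infty$, and Eq. (26) completes the proof of Eq. (25). The same bound, with Girsanov's theorem on $[0,T]$, shows that the finite-dimensional laws of $\mathcal H_v$ are continuous in $v$.

We now return from fixed voltage to fixed charge. Label the circular ensemble by $0<x_1<\dots<x_N<N$. Coordinatewise maxima and minima of configurations correspond to pointwise minima and maxima of their counting functions $h$. Fix $A>0$, and consider an event of positive probability of the form
$$\mathcal B=\{h(s)=n,\ \ h(s+\xi_i)=n+k_i\text{ for all }i\},$$
with finitely many fixed $|\xi_i|,|k_i|\le A$. Let $\mathcal B'=\{h(s-A)=n'\}$, where $n'\ge n+A$. If $h\in\mathcal B$ and $h'\in\mathcal B'$, then $h\wedge h'\in\mathcal B$ and $h\vee h'\in\mathcal B'$. Apply (iii) and let $N\to\infty$. For every bounded increasing function $F$ of finitely many fixed values of $h$,

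$$\mathbb E[F\mid\mathcal B]\le\mathbb E[F\mid h(s-A)=n']. \tag{27}$$

Let $v=\pi\beta a/4$ and $v'>v$. Average the right side over the law of $n'$ under $\mathbb P^{v'}$, formed for the interval $(0,s-A)$. Tilting does not change these conditional expectations. By Eq. (25), $n'\ge n+A$ with probability tending to one, and so
$$\limsup\mathbb E[F\mid\mathcal B]\le\mathbb E_{\mathcal H_{v'}}F.$$
The events $\{h(s+A)=n'\}$ with $n'\le n-A$ give the opposite bound for $v'<v$. By continuity in $v$, the law near the left endpoint given $\mathcal B$ converges to $\mathcal H_v$.

Taking $\mathcal B=\{h(s)=n\}$ gives the limit at the left endpoint, and reflection gives it at the right one. A general $\mathcal B$ prescribes finitely many counts near the right endpoint without changing the limit at the left one. The two limits are therefore independent, and Theorem 1 is proved.

Two properties of $\mathcal H_v$ show that $\ln s$ is the exact scale of the transition. First, the additional drift $v(1-\cos\alpha_x)$ in Eq. (3) has the sign of $v$. Comparison with the solution in which it acts only for a finite time shows that the mean of $h(x)-x$ has the same sign for $x\ne0$. So $\mathcal H_v$ differs from $\mathrm{Sine}_\beta$ whenever $v\ne0$. Second, $\alpha_x$ crosses $2\pi\mathbb Z$ only in the direction of the sign of $x$, so $h(x)\to\pm\infty$ as $x\to\pm\infty$. The spacing containing an endpoint therefore stays bounded in probability when $\delta n=O(\ln s)$. In the capacitor picture of Ref. [3] this threshold is natural: the capacitance is of order $\ln s$, and $2\pi v$ is the ratio of the gate voltage to the temperature.

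In conclusion, for every fixed $\beta>0$ and $n\asymp s\to\infty$, we have determined how a number fluctuation changes the spectrum at the ends of the interval. A fluctuation $\delta n=o(\ln s)$ is invisible there. One of order $\ln s$ produces Hua–Pickrell statistics, but no large gap. Any larger one opens the depletion strips of the split-gate model, each bounded by a hard edge and an asymptotically independent soft edge. The ranges $n/s\to0$ and $n/s\to\infty$ have not been treated.

---

[1] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[2] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); F. Nakano, J. Stat. Phys. **156**, 66 (2014).

[3] M. M. Fogler and B. I. Shklovskii, Phys. Rev. Lett. **74**, 3312 (1995).

[4] F. J. Dyson, "The Coulomb fluid and the fifth Painlevé transcendent," in *Chen Ning Yang: A Great Physicist of the Twentieth Century* (International Press, 1995).

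[5] D. Holcomb and B. Valkó, Probab. Theory Relat. Fields **163**, 339 (2015); Ann. Inst. H. Poincaré Probab. Statist. **53**, 1181 (2017).

[6] R. Chhaibi, P.-L. Méliot, J. Najnudel, and A. Nikeghbali, arXiv:2611.02205.

[7] A. Nikeghbali, arXiv:2612.45702.

[8] T. Bothner, P. Deift, A. Its, and I. Krasovsky, Commun. Math. Phys. **337**, 1397 (2015).

[9] F. Bekerman, Random Matrices Theory Appl. **7**, 1750013 (2018).

[10] B. Valkó and B. Virág, Invent. Math. **209**, 275 (2017); Y. Li and B. Valkó, Random Matrices Theory Appl. **11**, 2250043 (2022).

[11] J. A. Ramírez, B. Rider, and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[12] J. A. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009).

[13] P. Bourgade, K. Mody, and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[14] P. Bourgade, L. Erdős, and H.-T. Yau, Commun. Math. Phys. **332**, 261 (2014).

[15] J. Najnudel and B. Virág, Random Matrices Theory Appl. **10**, 2150033 (2021).

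[16] D. Dereudre, A. Hardy, T. Leblé, and M. Maïda, Commun. Pure Appl. Math. **74**, 172 (2021).

[17] C. J. Preston, Commun. Math. Phys. **36**, 233 (1974); S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[18] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).
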